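# The Gap Between the Gaussian RKHS and Neural Networks: A Short Proof by Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of representing a function by a shallow ReLU network is measured by the second-order Radon total variation $\mathcal{R}\mathrm{TV}^2$. Kumar, Parhi and Belkin (2025) proved that this cost diverges along the partial sums of a Gaussian kernel expansion on $\mathbb{R}^d$, provided that the centers are widely separated along a cone of directions and the coefficients are not absolutely summable. We give a short proof of their theorem. One convolution replaces each projected Gaussian by a bump narrower than the separation, and the triangle inequality finishes the argument. No closed form, Hermite polynomial or tail series is needed. The proof covers every dimension, every Gaussian kernel and every positive separation.

## 1. Introduction

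Kernel machines and shallow neural networks fit data with different building blocks. A kernel machine combines bumps $k(x_i,\cdot)$, and its complexity is its norm in a reproducing kernel Hilbert space (RKHS). A shallow ReLU network combines ridge functions. When its width is unrestricted and its weights are penalized, its complexity is the seminorm $\mathcal{R}\mathrm{TV}^2$ (Ongie et al., 2020; Parhi and Nowak, 2021).

On a bounded Lipschitz domain, every function in the Gaussian RKHS has finite network cost (Steinwart and Christmann, 2008; Parhi and Nowak, 2023). Kumar, Parhi and Belkin (2025), henceforth KPB, found different behavior on $\mathbb{R}^d$. Their main theorem says that if $f=\sum_i\alpha_ik(x_i,\cdot)$ has suitably separated centers and $\sum_i|\alpha_i|=\infty$, then its partial sums satisfy $\mathcal{R}\mathrm{TV}^2(f_n)\to\infty$.

Their proof computes the seminorm explicitly in odd dimension and rewrites it with Hermite polynomials. It then locates the region where the resulting profile is monotone, bounds a series of its tail values, and estimates the interference between each pair of centers. The centers must be far enough apart for this interference to be small. This suggests a question.

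> *Does the divergence depend on the shape of the Gaussian profile at all?*

It does not. The key idea is to make the bumps narrow instead of moving the centers apart. The Fourier transform of a Gaussian has no zeros, so a fixed integrable filter turns the profile into a bump as narrow as we like (Lemma 1 in Section 4). Filtering increases $L_1$-norms by at most a constant factor, and narrow bumps at separated locations cannot cancel. This gives $\mathcal{R}\mathrm{TV}^2(f_n)\ge c\sum_{i\le n}|\alpha_i|$ (Theorem 2 in Section 5). The appendices contain two complements, neither of which is used in this proof.

## 2. Related Work

**The Gap on Unbounded Domains.** The closest work is KPB, and we know of no other published proof of their theorem. We take from them the separation condition, the example with harmonic coefficients, and the plan of using the Fourier slice theorem and disjoint windows around the projected centers. The filter is the added step, and it replaces their analysis of the profile.

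**Function Spaces of Shallow Networks.** Ongie et al. (2020) identified the representational cost with a Radon-domain seminorm, and Parhi and Nowak (2021) proved a representer theorem for it. For recent sharp embeddings on bounded domains, see Li and Wang (2026).

**Stability of Separated Translates.** Both of our ingredients are classical. Dividing a compactly supported Fourier transform by a nonvanishing one is the device behind Wiener's (1932) Tauberian theorem. Testing separated exponential sums against a concentrated band-limited function goes back to Ingham (1936). Inequality (6) below is the standard estimate for relatively disjoint functions (Rosenthal, 1970). For a single fixed direction, an $\ell_1$ lower bound also follows from the much deeper stability theory of Ulanovskii and Zlotnikov (2024, Theorem 1.3 and Corollary 3.4). None of these results is invoked below.

## 3. Problem Setup and Preliminaries

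### 3.1 The Gaussian RKHS

Fix $d\ge1$, a positive definite matrix $\mathbf M\in\mathbb{R}^{d\times d}$ and a scale $\sigma>0$. Put
$$
g(x)=\exp\Big(-\frac{x^{\mathsf T}\mathbf Mx}{2\sigma^2}\Big),\qquad k(x,y)=g(x-y),
$$
and let $\mathcal H$ be the RKHS of $k$ on $\mathbb{R}^d$. For centers $x_i\in\mathbb{R}^d$ and coefficients $\alpha_i\in\mathbb{R}$, write
$$
f_n=\sum_{i=1}^n\alpha_i\,k(x_i,\cdot).
$$
Our Fourier transform is $\hat h(\xi)=\int h(x)e^{-\mathrm i\xi^{\mathsf T}x}\,dx$. The function $\hat g$ is again a Gaussian, so it is smooth, even and strictly positive.

### 3.2 Separated Sets

For a unit vector $\beta$ and $0<\eta<1$, consider the cap
$$
\mathcal K=\{\theta\in\mathbb S^{d-1}:\theta^{\mathsf T}\beta\ge\eta\}.
$$
Its surface measure $\mathrm{vol}(\mathcal K)$ is positive. For $d=1$, surface measure means counting measure.

**Definition (KPB).** For $\delta>0$, the centers are *$(\beta,\delta,\eta)$-separated* if
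$$
|\theta^{\mathsf T}x_i-\theta^{\mathsf T}x_j|\ge\delta\qquad\text{for all }\theta\in\mathcal K\text{ and all }i\ne j.
$$

The restriction $\eta<1$ is implicit in KPB, whose proof uses $\mathrm{vol}(\mathcal K)>0$. For $d=1$, taking $\eta=1$ gives the same cap. For $d\ge2$, the theorem is false at $\eta=1$ (Appendix B).

**Example.** The centers $x_i=i\delta\beta/\eta$ are $(\beta,\delta,\eta)$-separated. Whenever the numbers $\beta^{\mathsf T}x_i$ are at least $\delta$ apart, Gaussian decay bounds the row sums of the matrix $(k(x_i,x_j))$ by a constant $B$. The inequality $2|\alpha_i\alpha_j|\le\alpha_i^2+\alpha_j^2$ then gives
$$
\|f_n-f_m\|_{\mathcal H}^2\le B\sum_{m<i\le n}\alpha_i^2 .
$$
So $(f_n)$ converges in $\mathcal H$ for every $\alpha\in\ell_2$. This includes $\alpha_i=1/i$, which is not in $\ell_1$.

### 3.3 The Radon Transform and the Second-Order Radon Total Variation

For a Schwartz function $h$ and a unit vector $\theta$, let $\mathcal R_\theta h(t)$ be the integral of $h$ over the hyperplane $\{x:\theta^{\mathsf T}x=t\}$. Fubini's theorem gives
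$$
\widehat{\mathcal R_\theta h}(\omega)=\hat h(\omega\theta),\qquad \|\mathcal R_\theta h\|_{L_1(\mathbb{R})}\le\|h\|_{L_1(\mathbb{R}^d)}. \tag{1}
$$
The first identity is the Fourier slice theorem. Put $T_\theta h=\partial_t^2(-\partial_t^2)^{(d-1)/2}\mathcal R_\theta h$, that is,
$$
\widehat{T_\theta h}(\omega)=-|\omega|^{d+1}\,\hat h(\omega\theta). \tag{2}
$$
By definition, $\mathcal{R}\mathrm{TV}^2(h)$ is $c_d=\frac{1}{2(2\pi)^{d-1}}$ times the total variation norm of $Th(\theta,t):=T_\theta h(t)$, viewed as a measure on $\mathbb S^{d-1}\times\mathbb{R}$. By (2), $Th$ is a bounded continuous function, so
$$
\mathcal{R}\mathrm{TV}^2(h)=c_d\int_{\mathbb S^{d-1}}\|T_\theta h\|_{L_1}\,d\theta. \tag{3}
$$
The seminorm extends to other functions by duality (see Appendix A). The space $\mathcal{R}\mathrm{BV}^2(\mathbb{R}^d)$ consists of the functions of at most linear growth on which it is finite.

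## 4. Filtering a Kernel Machine in the Radon Domain

In this section we construct the filter. It depends only on the kernel and on $\delta$.

**Lemma 1.** *For every $\delta>0$ there are real, even, nonzero Schwartz functions $w$ on $\mathbb{R}$ and $\psi$ on $\mathbb{R}^d$ such that*
$$
\int_{|t|<\delta/2}|w|=\frac34,\qquad\int_{|t|\ge\delta/2}|w|=\frac14, \tag{4}
$$
*and, for every finite kernel machine $f_n$ and every unit vector $\theta$,*
$$
\mathcal R_\theta\psi*T_\theta f_n=\sum_{j=1}^n\alpha_j\,w(\cdot-\theta^{\mathsf T}x_j). \tag{5}
$$

**Proof.** Take any $w$ with $\|w\|_{L_1}=1$ whose Fourier transform is real, even, smooth and compactly supported in $\mathbb{R}\setminus\{0\}$. The dilates $\lambda w(\lambda\,\cdot)$ have the same properties. Their mass in $(-\delta/2,\delta/2)$ runs continuously from $0$ to $1$ as $\lambda$ runs from $0$ to $\infty$, so we may assume (4). Define $\psi$ by
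$$
\hat\psi(\xi)=-\frac{\hat w(\|\xi\|)}{\|\xi\|^{d+1}\,\hat g(\xi)} .
$$
The numerator is supported in an annulus, and the denominator is smooth and positive away from the origin. Hence $\hat\psi$ is real, even, smooth and compactly supported, and $\psi$ is a real even Schwartz function. By (1) and (2), the left side of (5) has Fourier transform
$$
-\hat\psi(\omega\theta)\,|\omega|^{d+1}\hat g(\omega\theta)\sum_{j=1}^n\alpha_je^{-\mathrm i\omega\theta^{\mathsf T}x_j}
=\hat w(\omega)\sum_{j=1}^n\alpha_je^{-\mathrm i\omega\theta^{\mathsf T}x_j}.
$$
This is the Fourier transform of the right side. ∎

## 5. Kernel Machines with Diverging $\mathcal{R}\mathrm{TV}^2$

We can now prove the main theorem.

**Theorem 2 (Diverging $\mathcal{R}\mathrm{TV}^2$).** *Let $d\ge1$, $\delta>0$ and $0<\eta<1$. There is a constant $c=c(d,\mathbf M,\sigma,\delta,\eta)>0$ such that, for all $(\beta,\delta,\eta)$-separated centers, all real coefficients and all $n$,*
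$$
\mathcal{R}\mathrm{TV}^2(f_n)\ \ge\ c\sum_{i=1}^n|\alpha_i| .
$$
*In particular, $\mathcal{R}\mathrm{TV}^2(f_n)\to\infty$ whenever $\|\alpha\|_{\ell_1}=\infty$.*

**Proof.** Take $w$ and $\psi$ from Lemma 1, and fix $\theta\in\mathcal K$. Put $u_j=\alpha_jw(\cdot-\theta^{\mathsf T}x_j)$, and let $N_j$ be the open interval of length $\delta$ centered at $\theta^{\mathsf T}x_j$. By separation these intervals are disjoint. The triangle inequality and (4) therefore give
$$
\Big\|\sum_ju_j\Big\|_{L_1}
\ge\sum_i\int_{N_i}\Big(|u_i|-\sum_{j\ne i}|u_j|\Big)
\ge\sum_j\Big(\int_{N_j}|u_j|-\int_{\mathbb{R}\setminus N_j}|u_j|\Big)
=\frac12\sum_j|\alpha_j|, \tag{6}
$$
where all indices run from $1$ to $n$. By (5), Young's convolution inequality and (1), the left side is at most $\|\psi\|_{L_1}\|T_\theta f_n\|_{L_1}$. Integrating over $\theta\in\mathcal K$ and using (3), we obtain
$$
\mathcal{R}\mathrm{TV}^2(f_n)\ge\frac{c_d\,\mathrm{vol}(\mathcal K)}{2\|\psi\|_{L_1}}\sum_{j=1}^n|\alpha_j|. \qquad ∎
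$$

The main theorem of KPB (their Section 5) is a special case. They take $\eta\ge\sqrt3/2$ and a particular separation $\delta=3\max\{\epsilon,\delta_0(\rho),\delta'\}$, built from three constants attached to a Hermite polynomial. They also normalize $\mathbf M$, assume that the series defines an element of $\mathcal H$, and use a formula valid for odd $d$. Theorem 2 needs none of these restrictions.

Divergence along partial sums does not by itself determine the seminorm of the limit. The same filter also settles that further question, as we show in Appendix A.

**Proposition 3.** *In the setting of Theorem 2, if $f_n\to f$ in $\mathcal H$, then $\mathcal{R}\mathrm{TV}^2(f)\ge c\|\alpha\|_{\ell_1}$. In particular, the Example with $\alpha_i=1/i$ gives a function in $\mathcal H\setminus\mathcal{R}\mathrm{BV}^2(\mathbb{R}^d)$.*

## 6. Conclusion

The theorem of KPB follows from one Fourier division and one triangle inequality. The proof uses only that $g$ is a Schwartz function with an even, positive Fourier transform. It therefore applies unchanged to any translation-invariant kernel with these properties.

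## Appendix A. The Infinite-Center Limit

This appendix proves Proposition 3. We use the dual definition of the seminorm (Ongie et al., 2020, Definition 1). For Lipschitz $f$,
$$
\mathcal{R}\mathrm{TV}^2(f)=c_d\sup_\varphi\,\langle f,T^*\varphi\rangle,
$$
and the value is $\infty$ for other $f$. Here $\varphi$ ranges over Schwartz functions on $\mathbb S^{d-1}\times\mathbb{R}$ with $|\varphi|\le1$ and $\varphi(-\theta,-t)=\varphi(\theta,t)$. The function $T^*\varphi=-(-\Delta)^{(d+1)/2}\mathcal R^*\varphi$ is integrable, and $\langle h,T^*\varphi\rangle=\langle Th,\varphi\rangle$ for Schwartz $h$.

**Proof.** Since $\|h\|_\infty\le\|h\|_{\mathcal H}$, we have $f_n\to f$ uniformly. Hence
$$
c_d\lim_n\,\langle Tf_n,\varphi\rangle\le\mathcal{R}\mathrm{TV}^2(f)\,\|\varphi\|_\infty. \tag{7}
$$
This holds for every Schwartz $\varphi$: the function $Tf_n$ is even in $(\theta,t)$, so $\varphi$ can be replaced by its even part.

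*Filtering the limit.* The numbers $|\alpha_n|=\|f_n-f_{n-1}\|_{\mathcal H}$ are bounded. By separation and the rapid decay of $w$, the series
$$
G(\theta,t)=\sum_{j=1}^\infty\alpha_jw(t-\theta^{\mathsf T}x_j)
$$
converges absolutely and boundedly on $\mathcal K\times\mathbb{R}$. Let $\varphi$ be smooth and compactly supported in the interior of $\mathcal K\times\mathbb{R}$, with $|\varphi|\le1$. Then $\tilde\varphi(\theta,\cdot)=\mathcal R_\theta\psi*\varphi(\theta,\cdot)$ defines a Schwartz function with $|\tilde\varphi|\le\|\psi\|_{L_1}$.

Since $\mathcal R_\theta\psi$ is even in $t$, (5) gives $\langle G,\varphi\rangle=\lim_n\langle Tf_n,\tilde\varphi\rangle$. Applying (7) to $\tilde\varphi$ and taking the supremum over $\varphi$ yields
$$
c_d\int_{\mathcal K}\|G(\theta,\cdot)\|_{L_1}\,d\theta\le\|\psi\|_{L_1}\,\mathcal{R}\mathrm{TV}^2(f). \tag{8}
$$

*Extending (6) to bounded sequences.* Fix $\theta\in\mathcal K$, take the intervals $N_i$ as before, and set
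$$
a_i=|\alpha_i|,\qquad b_i=\int_{N_i}|G(\theta,t)|\,dt,\qquad E_{ij}=\frac43\int_{N_i}|w(t-\theta^{\mathsf T}x_j)|\,dt\quad(i\ne j),
$$
with $E_{ii}=0$. By (4), the column sums of $E$ are at most $1/3$. Since $w$ is even, $E$ is symmetric, so the same bound holds for its row sums.

The triangle inequality on each $N_i$ gives $a\le\frac43b+Ea$ entrywise. Iterating, and using $\|E^ma\|_{\ell_\infty}\le3^{-m}\|a\|_{\ell_\infty}\to0$, we get $a\le\frac43\sum_{m\ge0}E^mb$. Summing the entries gives
$$
\|\alpha\|_{\ell_1}\le\tfrac43\cdot\tfrac32\,\|b\|_{\ell_1}\le2\,\|G(\theta,\cdot)\|_{L_1}.
$$
Together with (8), this proves the claim. ∎

## Appendix B. Separation in a Single Direction Is Not Enough

Let $d\ge2$ and $\delta>0$. We show that the divergence can fail when $\eta=1$, that is, when $\mathcal K=\{\beta\}$. Put
$$
\beta=\frac{e_1+2e_2}{\sqrt5},\qquad V=\sqrt5\,\delta\,\{0,e_1,e_2,e_1+e_2\},\qquad X_m=\Big\{\sum_{j=0}^{m-1}4^jv_j:v_j\in V\Big\}.
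$$
Since $\beta^{\mathsf T}V=\{0,\delta,2\delta,3\delta\}$, the $4^m$ points of $X_m$ project along $\beta$ to distinct multiples of $\delta$.

The set $4^{-m}X_m$ lies in the four-corner Cantor set $F=\{\sum_{j\ge1}4^{-j}v_j:v_j\in V\}$. By the projection theorem of Besicovitch (1939; see also Peres and Solomyak, 2002), the compact set $\theta^{\mathsf T}F$ has length zero for almost every $\theta$.

Let $n_l$ count the points $x\in X_m$ with $\theta^{\mathsf T}x\in[l,l+1)$, and put $p_m(\theta)=4^{-m}\#\{l\in\mathbb Z:n_l>0\}\le1$. Then $p_m(\theta)$ is at most the length of the $4^{-m}$-neighborhood of $\theta^{\mathsf T}F$. Hence $p_m\to0$ almost everywhere.

Let $h_m=4^{-m}\sum_{x\in X_m}\pm k(x,\cdot)$, with independent uniform signs. Two integrations by parts in the inverse Fourier transform of (2) give $|T_\theta g(t)|\lesssim(1+t^2)^{-1}$, uniformly in $\theta$. Bounding the first moment by the square root of the second, and then using Cauchy–Schwarz, we obtain
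$$
\mathbb E\,\|T_\theta h_m\|_{L_1}
\lesssim4^{-m}\int_{\mathbb{R}}\Big(\sum_l\frac{n_l}{(1+(t-l)^2)^2}\Big)^{1/2}dt
\lesssim4^{-m}\sum_l\sqrt{n_l}
\le\sqrt{p_m(\theta)} .
$$
By bounded convergence, $\mathbb E\,\mathcal{R}\mathrm{TV}^2(h_m)\to0$. So we can choose $m_1<m_2<\cdots$ and signs with $\sum_r\mathcal{R}\mathrm{TV}^2(h_{m_r})<\infty$.

Translate these blocks along $\beta$ until all their centers together are $(\beta,\delta,1)$-separated, and list the blocks in order. Block $r$ contributes $1$ to $\|\alpha\|_{\ell_1}$ and $4^{-m_r}$ to $\|\alpha\|_{\ell_2}^2$. Thus $\alpha\notin\ell_1$, and the series converges in $\mathcal H$ by the Example. Yet $\mathcal{R}\mathrm{TV}^2$ is a translation-invariant seminorm, so $\mathcal{R}\mathrm{TV}^2(f_n)$ stays bounded as $n$ runs through the ends of the blocks. ∎
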